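# Multi-layer Gelfand–Pinsker Coding for the Generalized Multiple-Access Channel: A Short Proof by Tree Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user discrete memoryless generalized multiple-access channel (GMAC) with finite alphabets. Each encoder knows noncausally a common state and a private state, and the private states are independent given the common one. We give a short, self-contained proof of the achievable rate region of Emadi, Khormuji, Skoglund and Aref for this channel. The scheme is a random tree code whose codewords are selected by exponential weights. It has no bin indices, no superimposed codebooks and no backward decoding, and its analysis uses no covering, packing or Markov lemma. One integral and one counting bound control all wrong codewords. The proof also shows that the three nonpositive correction terms in the original region can be deleted.

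## I. Introduction

A wireless user can overhear its neighbors and help them reach a common receiver. The GMAC, in which each of two encoders observes its own channel output, is the basic model of this cooperation. Carleial [1] and Willems [2] derived achievable rate regions for it, the latter by backward decoding. The multiple-access channel (MAC) with cribbing encoders [3] and the relay channel [4] are special cases.

An encoder may also have channel state information (CSI). Gel'fand and Pinsker [5] found the point-to-point capacity when the encoder knows the state noncausally. Their binning method has been applied to the MAC with distributed states [6] and to the MAC with states and cribbing [7], [8].

Emadi, Khormuji, Skoglund and Aref [9, Theorem 1] joined these two lines of work in one achievable rate region. Their code has three superimposed layers per user and five bin indices, and it is decoded backward. Their analysis relies on the packing and Markov lemmas [10] and lists eleven error events at the receiver. Many of these events arise because only messages are passed from one block to the next. The receiver must therefore find the bin indices of a block from that block alone, which also puts three correction terms into the region.

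Several general tools can replace the classical lemmas. These include output statistics of random binning [11], the unified coding theorem of Lee and Chung [12], and the Poisson functional representation of Li and El Gamal [13]. With the last of these, Li and Anantharam [14] gave a very short proof of the Gelfand–Pinsker theorem, and Liu and Li [15] treated general acyclic networks. We know of no later proof of [9, Theorem 1] itself. Inserting one of these tools into the scheme of [9] would change how codewords are selected, but the receiver would still have to resolve the layers of each block within that block.

In this paper we change the scheme, and let the codebook of each block depend on *all earlier cooperative codewords*. A mistake in any of them, in the message or in the sequence, leads to independent codebooks in all later blocks. All such mistakes thus form one error event, which the sum-rate constraint excludes. The only other wrong patterns at the receiver are the three of an ordinary two-user MAC. Besides elementary facts on probability and entropy, the proof uses only the weak law of large numbers.

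The ingredients have the following sources. The rate splitting and the auxiliary variables are those of [9], which builds on [2]. The selection rule is that of [13], indexed by the message as in [14] and in the finite-alphabet form used in [15]. Lemma 1 below is a threshold version of the calculation behind the Poisson matching lemma [14]. Random tree codes are classical [16], and they are analyzed by first divergence for distributed sources in [17]. Writing rate constraints as differences of conditional entropies follows [11]. Cooperation on more than the messages appears in [18] and [19].

*Organization:* Section II defines the channel. Section III states the theorem and constructs the code, and Section IV concludes. Appendix I bounds the probability of error. Appendix II treats the cardinalities of the auxiliary alphabets and is not needed for achievability.

*Notations:* Boldface letters are sequences of length $n$, and $p(\mathbf f|\mathbf g)=\prod_{t}p_{F|G}(f_t|g_t)$. A superscript $b$ is a block number. We write $[1:x]=\{1,\dots,\lfloor x\rfloor\}$ and $V_A=(V_i)_{i\in A}$. Logarithms are to base 2, and $k\in\{1,2\}$ denotes a user.

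## II. Channel Model

All alphabets are finite. The states $(S_0,S_1,S_2)$ are independent and identically distributed (i.i.d.) over time, with probability mass function (pmf) $p_{S_0}p_{S_1|S_0}p_{S_2|S_0}$. The channel is memoryless with transition law $p_{Y_1Y_2Y_3|X_1X_2S_0S_1S_2}$. Encoder $k$ sends $X_k$ and observes $Y_k$ strictly causally, and the receiver observes $Y_3$.

A code of length $N$ is specified by

- message sets $\mathcal M_1$ and $\mathcal M_2$;
- encoding maps $\varphi_{k,t}:\mathcal M_k\times\mathcal S_0^N\times\mathcal S_k^N\times\mathcal Y_k^{t-1}\to\mathcal X_k$ for $t\in[1:N]$;
- a decoding map $\psi:\mathcal Y_3^N\to\mathcal M_1\times\mathcal M_2$.

The messages are uniform and are independent of each other and of the states. A pair $(R_1,R_2)$ is *achievable* if some sequence of codes has vanishing average error probability and $\liminf_N\frac1N\log|\mathcal M_k|\ge R_k$ for both $k$. The achievable set is closed by a diagonal argument and convex by time sharing.

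## III. Achievable Rate Region

User $k$ splits its rate into a part $R_{k,3-k}$, which the other user decodes, and a private part $R_{k3}$.

**Theorem 1.** *Consider the channel of Section II. Let $U,V_1,V_2,V_{13},V_{23}$ take values in arbitrary finite alphabets, and let the joint pmf have the form*

$$
p=p_{S_0}\,p_{U|S_0}\prod_{k=1}^{2}\Big(p_{S_k|S_0}\,p_{V_k|S_0S_kU}\,p_{V_{k3}X_k|S_0S_kUV_k}\Big)\;p_{Y_1Y_2Y_3|X_1X_2S_0S_1S_2}.\tag{1}
$$

*Let $\mathcal R^*(p)$ be the set of pairs $(R_{12}+R_{13},\,R_{21}+R_{23})$ whose four components are nonnegative and satisfy*

$$
\begin{aligned}
R_{12}&<I(V_1;Y_2|S_0S_2UX_2)-I(V_1;S_1|S_0U),\\
R_{21}&<I(V_2;Y_1|S_0S_1UX_1)-I(V_2;S_2|S_0U),\\
R_{13}&<I(V_{13};Y_3|UV_1V_2V_{23})-I(V_{13};S_0S_1|UV_1V_2V_{23}),\\
R_{23}&<I(V_{23};Y_3|UV_1V_2V_{13})-I(V_{23};S_0S_2|UV_1V_2V_{13}),\\
R_{13}+R_{23}&<I(V_{13}V_{23};Y_3|UV_1V_2)-I(V_{13}V_{23};S_0S_1S_2|UV_1V_2),\\
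R_{12}+R_{13}+R_{21}+R_{23}&<I(UV_1V_2V_{13}V_{23};Y_3)-I(UV_1V_2V_{13}V_{23};S_0S_1S_2).
\end{aligned}\tag{2}
$$

*Then every pair in the closed convex hull of $\bigcup_p\mathcal R^*(p)$ is achievable.*

**Remark 1.** Theorem 1 contains [9, Theorem 1]. The region there uses the same pmfs (1) and the same six inequalities, except that terms $\delta_1^-$, $\delta_2^-$ and $\Delta^-$ are added to the third, fourth and fifth right-hand sides. Each of these terms is defined as a minimum of the form $\min\{0,\dots\}$. Hence, for every $p$, that region is a subset of $\mathcal R^*(p)$. We do not claim that the inclusion is strict after the union over $p$.

**Remark 2.** With $\nu=|\mathcal S_0||\mathcal S_1||\mathcal S_2||\mathcal X_1||\mathcal X_2|$, the statement in [9] restricts the auxiliary alphabets to

$$
|\mathcal U|\le\nu+8,\qquad|\mathcal V_k|\le|\mathcal U|\nu+8,\qquad|\mathcal V_{k3}|\le|\mathcal U||\mathcal V_k|\nu+4.\tag{3}
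$$

Theorem 1 allows all finite alphabets, so it covers these. Appendix II shows in addition that imposing (3) does not shrink $\bigcup_p\mathcal R^*(p)$.

*Proof of Theorem 1:* Fix $p$ and rates satisfying (2). The code has five layers, labeled by $\mathcal I=\{0,1,2,13,23\}$, and we put $V_0=U$. Layer $i$ has a rate $r_i$ and a conditioning variable $C_i$, given in Table I. Layers $0,1,2$ are called *public*.

**Table I.** The five layers.

| Layer $i$ | Selected by | $C_i$ | $r_i$ |
|---|---|---|---|
| $0$ | both encoders | $S_0$ | $0$ |
| $k$ | encoder $k$ | $(S_0,S_k,U)$ | $R_{k,3-k}$ |
| $k3$ | encoder $k$ | $(S_0,S_k,U,V_k)$ | $R_{k3}$ |

Let $a_i=H(V_i|C_i)$ and $Z_k=(S_0,S_k,U,X_k,Y_k)$. The six constraints (2) all have the form

$$
\sum_{i\in A}r_i<\sum_{i\in A}a_i-H(V_A|G_A),\tag{4}
$$

where $A$ runs through $\{1\},\{2\},\{13\},\{23\},\{13,23\},\mathcal I$. Here $G_{\{1\}}=Z_2$, $G_{\{2\}}=Z_1$, and $G_A=(Y_3,V_{\mathcal I\setminus A})$ for the last four sets.

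To see this, note from (1) that $(S_1,V_1,V_{13},X_1)$ and $(S_2,V_2,V_{23},X_2)$ are independent given $(S_0,U)$, and that $U$ is independent of $(S_1,S_2)$ given $S_0$. Thus $H(V_1|S_0S_2UX_2)=H(V_1|S_0U)$, so the first right-hand side in (2) is $a_1-H(V_1|Z_2)$. The second is symmetric. Each of the last four equals $H(V_A|S,V_{\mathcal I\setminus A})-H(V_A|G_A)$, where $S$ stands for the states in that line. By the chain rule and the same independences, $H(V_A|S,V_{\mathcal I\setminus A})=\sum_{i\in A}a_i$.

Choose $\epsilon>0$ so that all six inequalities (4) hold with slack at least $12\epsilon$. Then choose an integer $K$ such that

$$
K\epsilon>\rho:=R_{12}+R_{21}+\log\big(|\mathcal U||\mathcal V_1||\mathcal V_2|\big).\tag{5}
$$

Transmission takes $L=B+K$ blocks of length $n$. In block $b\le B$, layer $i$ carries a message $m_i^b\in[1:2^{nr_i}]$. In the last $K$ blocks all messages are set to 1.

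A family of sequences, attached to some of the variables in (1), is *typical* if it has positive probability and

$$
2^{-n(H(F|G)+\epsilon)}\le p(\mathbf f|\mathbf g)\le2^{-n(H(F|G)-\epsilon)}\tag{6}
$$

for all disjoint subfamilies $\mathbf f$ and $\mathbf g$, where $\mathbf g$ may be empty.

**Codebook generation:** A *word* of layer $i$ is any pair $w=(m,\mathbf v)\in[1:2^{nr_i}]\times\mathcal V_i^n$. Typicality of words refers to their sequences. A *public triple* consists of one word from each public layer, so there are at most $2^{n\rho}$ public triples. A *history* is a list of fewer than $L$ public triples.

For every layer $i$, history $h$ and word $w$ of layer $i$, draw an independent exponential *weight* $\xi_i(h,w)$ of mean 1. Call $w$ *light at $h$* if

$$
\xi_i(h,w)\le\tau_i:=2^{-n(a_i-2\epsilon)}.
$$

**Generating $\mathbf x_k^b$ at encoder $k$:** The encoder holds a history $h$ of length $b-1$. For $i=0,k,k3$, in this order, it knows $\mathbf c_i^b$ and selects the word $w_i^b=(m_i^b,\mathbf v_i^b)$, where

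$$
\mathbf v_i^b=\arg\min_{\mathbf v:\ p(\mathbf v|\mathbf c_i^b)>0}\ \frac{\xi_i\big(h,(m_i^b,\mathbf v)\big)}{p(\mathbf v|\mathbf c_i^b)}.\tag{7}
$$

Ties have probability zero and are broken by a fixed order. The encoder then draws $\mathbf x_k^b$ from $p(\mathbf x_k|\mathbf c_{k3}^b,\mathbf v_{k3}^b)$ and sends it.

**Decoding:** A search that fails returns a fixed default value.

- *Decoding at encoder $k$:* After block $b<L$, the encoder looks for the unique word of layer $3-k$ that is light at $h$ and typical with $\mathbf z_k^b$. This word and its own words in layers $0$ and $k$ form a public triple, which it appends to $h$.
- *Decoding at the receiver:* A *path* is a choice of one word per layer in each of the $L$ blocks. Its history at block $b$ is the list of its first $b-1$ public triples. A path is *admissible* if, in every block $b$, its five words are light at that history and jointly typical with $\mathbf y_3^b$. The receiver takes the first admissible path in a fixed order and outputs its messages in blocks $1,\dots,B$.

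Appendix I shows that, for fixed $B$, the error probability of this random code tends to zero as $n\to\infty$. Realize the encoders' random draws by independent seeds. The weights and seeds are independent of the messages, states and channel noise, so some fixed value of them gives a deterministic code with no larger average error probability.

Padding by fewer than $L$ channel uses covers all lengths $N$. Hence $\frac{B}{B+K}(R_{12}+R_{13},\,R_{21}+R_{23})$ is achievable. Since $K$ does not depend on $B$, we may let $B\to\infty$. The theorem follows because the achievable set is closed and convex. ∎

## IV. Conclusions

We proved the achievable rate region of [9, Theorem 1] for the finite-alphabet state-dependent GMAC, without its correction terms. Indexing the codebooks by the whole public history merges all receiver errors in the three public layers into one event. Selection by exponential weights gives the transmitted sequences exactly the intended law while the encoders agree on the history. A single counting bound then accounts for all six constraints.

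## Appendix I

We first compute the effect of one selection (7).

**Lemma 1.** *Let $q$ be a pmf on a finite set $\mathcal V$, and let $\xi(v)$, $v\in\mathcal V$, be independent exponential variables of mean 1. Say that $v$ wins if it minimizes $\xi(v)/q(v)$ over the support of $q$. If $q(v)>0$, $\tau\ge0$ and $\mathcal F\subseteq\mathcal V\setminus\{v\}$, then*

$$
\begin{aligned}
\mathrm P(v\text{ wins})&=q(v),\\
\mathrm P\big(\xi(v)>\tau\mid v\text{ wins}\big)&=e^{-\tau/q(v)},\\
\mathrm P\big(\xi(v')\le\tau\text{ for all }v'\in\mathcal F\mid v\text{ wins}\big)&\le\tau^{|\mathcal F|}.
\end{aligned}
$$

*Proof:* Given $\xi(v)=x$, and up to ties, $v$ wins exactly when $\xi(v')>\theta_{v'}:=xq(v')/q(v)$ for all $v'\ne v$. These events are independent, and their joint probability is $\prod_{v'\neq v}e^{-\theta_{v'}}=e^{x-x/q(v)}$. Therefore

$$
\mathrm P\big(v\text{ wins},\ \xi(v)>\tau\big)=\int_\tau^\infty e^{-x/q(v)}\,dx=q(v)\,e^{-\tau/q(v)},
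$$

which gives the first two claims. For the third, $\mathrm P(\theta_{v'}<\xi(v')\le\tau)\le\tau e^{-\theta_{v'}}$. So, for every $x$, each added requirement $\xi(v')\le\tau$ multiplies the product above by at most $\tau$. ∎

*Analysis of probability of error:* Fix the messages. None of the bounds below depends on them.

Consider an *ideal system* in which, after each block, both encoders are handed the true public triple. In block $b$ they hold the same history $h^b$ and so select the same $w_0^b$. Run the ideal and actual systems with the same weights, states, seeds and channel noise. They coincide as long as both encoders' searches return the true words. All variables below refer to the ideal system.

**The law of the transmission.** Let $\Omega$ be the collection of all state, auxiliary, input and output sequences in the $L$ blocks. A value $\omega$ of $\Omega$ determines every $h^b$ and $\mathbf c_i^b$. It therefore determines, for each $(b,i)$, the pmf used in (7) and the set of weights compared there. These $5L$ sets of weights are disjoint, since any two differ in the layer or in the length of the history. Multiplying probabilities in the order of generation gives

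$$
\mathrm P(\Omega=\omega\mid\text{all weights})=\kappa(\omega)\prod_{b,i}\mathbf 1\{\mathbf v_i^b\text{ wins selection }(b,i)\}.
$$

Here $\kappa(\omega)$ is the product over all blocks of the state pmf, the two input kernels $p(\mathbf x_k^b|\mathbf c_{k3}^b,\mathbf v_{k3}^b)$ and the channel law. It does not involve the weights.

Thus, given $\Omega=\omega$, the $5L$ sets of weights remain independent, and each is conditioned only on its winner. Every other weight remains an independent exponential variable, which is at most $\tau$ with probability at most $\tau$. Call the weights $\xi_i(h^b,w_i^b)$ *selected*. The three claims of Lemma 1 now give:

- **(a)** $\mathrm P(\Omega=\omega)=\kappa(\omega)\prod_{b,i}p(\mathbf v_i^b|\mathbf c_i^b)$. That is, $\Omega$ consists of $nL$ i.i.d. samples from (1).
- **(b)** Given $\Omega$, the word $w_i^b$ fails to be light at $h^b$ with probability $\exp\big(-\tau_i/p(\mathbf v_i^b|\mathbf c_i^b)\big)$.
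- **(c)** Given $\Omega$, for any set of distinct unselected weights, the probability that each is at most its threshold $\tau_i$ is bounded by the product of these thresholds.

**The counting bound.** Let $A$ be one of the six sets in (4). For a sequence $\mathbf g$ of values of $G_A$, let $N_A(\mathbf g)$ be the number of tuples of words $(w_i)_{i\in A}$ that are typical with $\mathbf g$. By the lower bound in (6), at most $2^{n(H(V_A|G_A)+\epsilon)}$ tuples of sequences are typical with $\mathbf g$. Counting the messages as well, and using the slack in (4) and $|A|\le5$, we get

$$
N_A(\mathbf g)\prod_{i\in A}\tau_i\le2^{n\left(H(V_A|G_A)+\epsilon+\sum_{i\in A}(r_i-a_i+2\epsilon)\right)}\le2^{-n\epsilon}.\tag{8}
$$

**The error events.** We define three events.

- *The true words fail a test.* Let $\mathcal E_0$ be the event that, in some block $b$, the sequences of $\Omega$ are not typical or some $w_i^b$ is not light at $h^b$.

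  By (a) and the weak law of large numbers, all blocks are typical with probability tending to 1. In that case $\tau_i/p(\mathbf v_i^b|\mathbf c_i^b)\ge2^{n\epsilon}$ by (6), so (b) gives

$$
\mathrm P(\mathcal E_0)\le o(1)+5L\exp(-2^{n\epsilon}).
$$

- *Wrong words pass at the true history.* Let $\mathcal E_1$ be the event that, for some block $b$ and one of the five sets $A\ne\mathcal I$ in (4), there are words $w_i\ne w_i^b$, one for each $i\in A$, that are light at $h^b$ and jointly typical with $\mathbf g_A^b$.

  The weights of such words are distinct and unselected. Conditioning on $\Omega$ and using the union bound, (c) and (8), we get

$$
\mathrm P(\mathcal E_1)\le5L\,2^{-n\epsilon}.
$$

- *A wrong history survives for $K$ blocks.* For $b\le B$, a *detour at $b$* consists of a public triple different from $(w_0^b,w_1^b,w_2^b)$ and, for each $j\in\{b+1,\dots,b+K\}$, one word per layer, these five words being jointly typical with $\mathbf y_3^j$. Its history at block $j$ is $h^b$ followed by its own public triples for blocks $b,\dots,j-1$. Let $\mathcal E_2$ be the event that, for some detour, all $5K$ words in blocks $b+1,\dots,b+K$ are light at their histories.

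  Given $\Omega$, there are at most $2^{n\rho}\prod_{j=b+1}^{b+K}N_{\mathcal I}(\mathbf y_3^j)$ detours at $b$. The $5K$ weights of a detour are distinct, since they differ in layer or history length. They are unselected, since their histories differ from the true ones in position $b$. By (c), they all meet their thresholds with probability at most $(\prod_{i\in\mathcal I}\tau_i)^K$. Applying (8) with $A=\mathcal I$ once for each $j$ gives

$$
\mathrm P(\mathcal E_2)\le B\,2^{n\rho}\,2^{-nK\epsilon}.
$$

All three probabilities tend to zero, the last by (5).

Suppose that none of the three events occurs. In each encoder's search, the true word passes because $\mathcal E_0$ does not occur, and no other word passes because $\mathcal E_1$ does not occur. By induction on $b$, the actual system coincides with the ideal one. The transmitted path is admissible, again because $\mathcal E_0$ does not occur.

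Suppose that some admissible path first differs from the transmitted one in a block $b\le B$. Its history at block $b$ is then $h^b$.

- If its public triple in block $b$ is wrong, that triple and its next $K$ blocks form a detour whose $5K$ words are light. Then $\mathcal E_2$ occurs.
- Otherwise, the set $A$ of its wrong layers in block $b$ is $\{13\}$, $\{23\}$ or $\{13,23\}$. Its words in these layers are light at $h^b$ and typical with $(\mathbf y_3^b,\mathbf v^b_{\mathcal I\setminus A})=\mathbf g_A^b$. Then $\mathcal E_1$ occurs.

Both cases are excluded. So every admissible path agrees with the transmitted one in blocks $1,\dots,B$, and the receiver decodes correctly. ∎

## Appendix II

We show that any pmf of the form (1) can be replaced by one that satisfies (3) and has the same six right-hand sides in (2). The method is the standard one of [10, Appendix C]. It uses Carathéodory's theorem for cones: a nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.

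Take $Q=U,V_1,V_2,V_{13},V_{23}$ in turn. Change the pmf of $Q$ within its support, keeping fixed the conditional law of all other variables given $Q$. Require that the marginal listed in Table II be preserved. This requirement is linear in the pmf of $Q$, and it forces total mass 1. It also preserves the form (1), because for $Q=V_i$ the law of $C_i$ is kept and only the factor $p_{V_i|C_i}$ changes.

**Table II.** Reduction of the auxiliary alphabets.

| $Q$ | Marginal preserved | Joint law then unchanged | Support size at most |
|---|---|---|---|
| $U$ | $(S_0,S_1,S_2,X_1,X_2)$ | states, inputs and outputs | $\nu+6$ |
| $V_k$ | $(C_k,X_k)$ | all variables except $V_k,V_{k3}$ | $\lvert\mathcal U\rvert\nu+6$ |
| $V_{k3}$ | $(C_{k3},X_k)$ | all variables except $V_{k3}$ | $\lvert\mathcal U\rvert\lvert\mathcal V_k\rvert\nu+4$ |

Write each mutual information in (2) as a difference of two entropies of outputs or states, so that auxiliaries appear only in the conditioning. An entropy conditioned on $Q$ is linear in the pmf of $Q$. Every other entropy involves only variables in the third column, so it is unchanged.

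Preserving (2) therefore adds at most six linear equations. For $Q=V_{k3}$ it adds at most four, since $V_{k3}$ is absent from the first two lines. Carathéodory's theorem gives the last column. No step enlarges an alphabet reduced earlier, so the final pmf satisfies (3). ∎
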